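\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,fullpage,algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hfill$\blacksquare$\medskip}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}

\title{Conditional Sparse Linear Regression by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear rule that predicts poorly on a whole population may still be accurate
on part of it. Juba showed that if this part is described by a $k$-DNF, and the
rule is $s$-sparse and accurate there in the sup norm, then a comparable
condition and rule can be found in polynomial time for constant $k$ and $s$. His
proof relies on the theory of linear programming and on VC theory. We give a
short proof that needs neither, and uses no concentration result beyond Markov's
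inequality. It yields an explicit number of examples. We also show that the
originally stated sample bound is too small for any algorithm; ours is that
bound with the factor $1/\gamma$ corrected to $1/\gamma^2$, where $\gamma$ is
the tolerance.
\end{abstract}

\section{Introduction}
{\em Conditional linear regression} asks for two things at once: a simple
description of a segment of a population, and a linear rule that is accurate on
that segment. Either is easy to find once the other is known. The difficulty is
that neither is given, and that the segment may contain only a small minority of
the data. Juba~\cite{juba17} introduced the task and solved it for sparse rules
under the sup norm. To show that his algorithm generalizes, he bounds the
VC-dimension of the class of all pairs of a condition and a sparse rule. But the
algorithm only looks at rules that are determined by a few examples, and these
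can simply be counted.

\subsection{Our results}
We give an elementary, self-contained proof of the main theorem
of~\cite{juba17}.

\begin{theorem}[Conditional sparse linear regression~\cite{juba17}]
\label{mainthm}
Fix constants $s$ and $k$. Let $\epsilon,\mu,\delta\in(0,1)$ and
$\gamma\in(0,1/2]$, and let $D$ be any distribution over
$(\vec{x},\vec{y},z)\in\{0,1\}^n\times\bbR^d\times\bbR$ for which some $k$-DNF
$c^*$ and some $s$-sparse $\vec{a}^*\in\bbR^d$ satisfy
\begin{equation}\label{promise}
\Pr_D\left[|\langle\vec{a}^*,\vec{y}\rangle-z|\leq\epsilon\;\middle|\;
c^*(\vec{x})=1\right]=1
\qquad\text{and}\qquad
\Pr_D[c^*(\vec{x})=1]\geq\mu.
\end{equation}
From these parameters and independent examples drawn from $D$, one can compute,
in time polynomial in $n$, $d$, $1/\mu$, $1/\gamma$ and $\log 1/\delta$, a
$k$-DNF $c'$ and an $s$-sparse $\vec{a}'$ that with probability at least
$1-\delta$ satisfy
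\begin{equation}\label{goal}
\Pr_D\left[|\langle\vec{a}',\vec{y}\rangle-z|\leq\epsilon\;\middle|\;
c'(\vec{x})=1\right]\geq1-\gamma
\qquad\text{and}\qquad
\Pr_D[c'(\vec{x})=1]\geq(1-\gamma)\mu.
\end{equation}
\end{theorem}

The algorithm is a variant of Juba's. It tries the rules obtained by making the
error exactly $\pm\epsilon$ on at most $s$ examples, and pairs each rule with
the terms on which it makes no mistake. We make two changes that shorten the
analysis. First, we return the pair that covers the most examples. That pair
always covers at least as many as $c^*$, so completeness needs no probability
estimate. Second, we require the condition to cover the examples that define the
rule. The union bound over rules then becomes a binomial expansion, and no
factor that grows with the sample size is left in it.

Our proof uses
\begin{equation}\label{samples}
m=O\left(\frac{1}{\mu\gamma^2}\left(s\log 2d+n^k+\log\frac1\delta\right)\right)
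\end{equation}
examples. The full statement in~\cite[Theorem~8]{juba17}\footnote{Our references
are to the arXiv version of August 2016.} has $1/\gamma$ where
(\ref{samples}) has $1/\gamma^2$. We do not prove that smaller bound, because it
is false: Theorem~\ref{lowerbound} shows that every algorithm needs
$\Omega(\frac{1}{\mu\gamma^2}\log\frac1\delta)$ examples, even for $n=2$ and
$d=1$. The lower bound plays no part in the proof of Theorem~\ref{mainthm}.

\subsection{Related work}
The closest work is Juba's own proof~\cite{juba17}, which is the simplest
previous proof that we know. From it we take the plan of generating rules from
small sets of examples and then eliminating terms. The elimination step goes
back to Valiant~\cite{valiant84}, and was used to search for conditions
in~\cite{juba16}. Juba's analysis invokes the theorem on basic optimal solutions
of linear programs, three facts about VC-dimension (for halfspaces, unions and
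compositions), the sample complexity theorem for VC
classes~\cite{behw89,hanneke16}, and two Chernoff bounds. Here, a walk along a
line segment and two short calculations replace all of these.

Later work has extended the result in other directions. Hainline et
al.~\cite{hjlw19} treat $\ell_p$ loss. Like us, they take a union bound over the
candidates and allow a separate tolerance for the probability of the condition,
on which their sample size depends quadratically. They also use sparsifiers and
Rademacher bounds, assume bounded data, and only approximate the loss. Calderon
et al.~\cite{cjllr20} remove sparsity by semidefinite programming, under further
assumptions on the distribution. Huang and Juba~\cite[Appendix~A]{hj25}, using
an observation of Mossel and Sudan, adapt the enumeration to sparse classifiers
and again analyze it by VC-dimension.

The ideas in our individual steps are classical, although we prove everything
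that we use. The geometric step is the Hoffman--Kruskal observation that a
minimal face of a polyhedron is an affine subspace
(see~\cite[Chapter~8]{schrijver86}). Fixing the examples that define a
hypothesis and testing it on the others is the {\em sample compression} argument
of Littlestone and Warmuth~\cite{lw86,fw95}. The use of an exponential moment is
Chernoff's method, and the lower bound uses Le~Cam's two-point method. Our
contribution is to arrange the algorithm so that these steps suffice in their
simplest forms.

\section{Problem definition and background}
A {\em term} is a conjunction of at most $k$ literals over $x_1,\ldots,x_n$, and
a {\em $k$-DNF} is the disjunction of a set of terms. We write $N$ for the
number of terms, so $N\leq(2n+1)^k$ and there are at most $2^N$ $k$-DNFs. A
vector is {\em $s$-sparse} if at most $s$ of its entries are nonzero. We may
assume that $s\leq d$.

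\begin{definition}[Covering and fitting]
A term or $k$-DNF $c$ {\em covers} the example $(\vec{x},\vec{y},z)$ if
$c(\vec{x})=1$. A rule $\vec{a}\in\bbR^d$ {\em fits} the example if the {\em
residual} $\langle\vec{a},\vec{y}\rangle-z$ lies in $[-\epsilon,\epsilon]$, and
{\em misses} it otherwise. To cover or fit a set of examples is to cover or fit
each of them.
\end{definition}

Thus we are promised that $\vec{a}^*$ fits almost every example that $c^*$
covers. We must find a condition of nearly the same probability, and a rule that
misses at most a $\gamma$ fraction of what that condition covers.

\section{An algorithm for conditional sparse linear regression}
We refer to the examples by their indices in $[m]=\{1,\ldots,m\}$. A {\em seed}
$(I,J,\sigma)$ consists of a set $I\subseteq[d]$ of size $s$, a set
$J\subseteq[m]$ of size at most $s$, and signs $\sigma\in\{\pm1\}^J$. Its {\em
system} is
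\[
a_i=0\quad(i\notin I),\qquad\qquad
\langle\vec{a},\vec{y}^{(j)}\rangle-z^{(j)}=\sigma_j\epsilon\quad(j\in J).
\]
If the system is solvable, the seed's {\em rule} is the solution found by
Gaussian elimination with the free variables set to zero. This rule is
$s$-sparse, and it depends on no example outside $J$. Seeds with $J=\emptyset$
always pass the test in Algorithm~\ref{alg}, so the algorithm always has an
output.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Examples $(\vec{x}^{(j)},\vec{y}^{(j)},z^{(j)})$ for $j\in[m]$, and
$\epsilon$.}
\Output{An $s$-sparse rule and a $k$-DNF.}
\ForAll{seeds $(I,J,\sigma)$ whose system is solvable}{
  Let $\vec{a}$ be the seed's rule.\;
  Let $c$ be the disjunction of all terms that cover no example missed by
  $\vec{a}$.\;
  \lIf{$c$ covers $J$}{record $(\vec{a},c)$.}
}
\Return{a recorded pair whose $k$-DNF covers the most examples.}
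\caption{Largest cover}\label{alg}
\end{algorithm}

We give the two guarantees separate tolerances, to show what each costs. Taking
$\eta=\gamma$ below and the least permitted $m$ gives Theorem~\ref{mainthm}.
Since $\ln(1/\gamma)\leq1/\gamma$, it also gives the bound~(\ref{samples}).

\begin{theorem}[Full statement of Theorem~\ref{mainthm}]\label{fullthm}
Suppose that (\ref{promise}) holds, and put $p^*=\Pr_D[c^*(\vec{x})=1]$. Let
$\gamma,\eta\in(0,1/2]$, let $L=N+\ln(1/\delta)$, and let
\[
m\geq\frac4\mu\max\left\{\frac{L}{\eta^2},\
\frac{L+s\ln(4d/\gamma)}{\gamma}\right\}.
\]
On $m$ independent examples from $D$, Algorithm~\ref{alg} returns a pair
$(\vec{a}',c')$ that with probability at least $1-\delta$ satisfies
\[
\Pr_D\left[|\langle\vec{a}',\vec{y}\rangle-z|\leq\epsilon\;\middle|\;
c'(\vec{x})=1\right]\geq1-\gamma
\qquad\text{and}\qquad
\Pr_D[c'(\vec{x})=1]\geq(1-\eta)p^*.
\]
For constant $s$ and $k$, its running time is polynomial in $n$, $d$ and $m$.
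\end{theorem}
\begin{proof}
There are at most $d^s(2m+1)^s$ seeds. Each requires one linear system in $s$
unknowns and $O(mN)$ further operations, which gives the running time. (As
in~\cite{juba17}, the number of bit operations is also polynomial in the bit
length of the input.)

\paragraph{Completeness: The output covers at least as many examples as $c^*$.}
Let $S\subseteq[m]$ be the set of examples that $c^*$ covers. Almost surely,
$\vec{a}^*$ fits $S$. We construct a seed with $J\subseteq S$ whose rule fits
$S$.

Let $I$ contain the support of $\vec{a}^*$, and start with $J=\emptyset$. We
maintain that some solution of the system fits $S$; initially $\vec{a}^*$ does.
If another solution does not fit $S$, walk along the segment from the first
solution to the second, and stop at the last point $\vec{b}$ that fits $S$. At
$\vec{b}$, the residual of some $j\in S$ is about to leave
$[-\epsilon,\epsilon]$. This residual equals $\sigma_j\epsilon$ at $\vec{b}$ for
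some sign $\sigma_j$, and it is not constant on the segment, so $j\notin J$. Add
$j$ and $\sigma_j$ to the seed. Then $\vec{b}$ is a solution of the new system
that fits $S$, and the dimension of the solution set has dropped. That dimension
began at $s$, so after at most $s$ steps every solution fits $S$.

When the algorithm reaches this seed, its rule misses no example in $S$, so
every term of $c^*$ is put in $c$. Thus $c$ covers $S\supseteq J$, and the pair
is recorded. It follows that $c'$ covers at least $|S|$ examples.

\paragraph{Soundness: A union bound.}
Fix a $k$-DNF $c$, and put $p=\Pr_D[c(\vec{x})=1]$. We show that the probability
that $c'=c$ and the output violates a guarantee is at most $e^{-L}$. Summing
over $c$ then finishes the proof, since $2^Ne^{-L}\leq\delta$.

\medskip\noindent{\em Case 1: $p<(1-\eta)p^*$.}
Put $t=1-\eta/2$, so that $p\leq t^2p^*$. For $u,v\in\{0,1\}$ we have
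$t^{v-u}\leq1+(1-t)(u/t-v)$, with equality unless $u=v=1$. Therefore
\[
\bbE_D\left[t^{c^*(\vec{x})-c(\vec{x})}\right]
\leq1+(1-t)(p/t-p^*)\leq1-(1-t)^2p^*\leq e^{-\eta^2\mu/4}.
\]
If $c'=c$, then $c$ covers at least as many examples as $c^*$, which means that
$\prod_{j=1}^m t^{c^*(\vec{x}^{(j)})-c(\vec{x}^{(j)})}\geq1$. By independence
and Markov's inequality, this has probability at most
$e^{-\eta^2\mu m/4}\leq e^{-L}$.

\medskip\noindent{\em Case 2: $p\geq(1-\eta)p^*$.}
Here $p\geq\mu/2$, and only the first guarantee can fail. Call a rule {\em bad}
if a fresh example is both covered by $c$ and missed by the rule with
probability more than $\gamma p$. It suffices to bound the probability that some
seed records $c$ with a bad rule.

Fix a seed, and let $r=|J|$. For it to record $c$, the examples in $J$ must be
covered by $c$, which has probability $p^r$. Condition on these examples. This
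fixes the rule, and the other $m-r$ examples remain independent draws from $D$.
None of them may be both covered and missed, and if the rule is bad, this has
probability at most $(1-\gamma p)^{m-r}$. The sum over all seeds is therefore at
most
\begin{align*}
d^s\sum_{r=0}^s\binom{m}{r}(2p)^r(1-\gamma p)^{m-r}
&\leq\left(\frac{4d}{\gamma}\right)^s\sum_{r=0}^m\binom{m}{r}
\left(\frac{\gamma p}{2}\right)^r(1-\gamma p)^{m-r}\\
&=\left(\frac{4d}{\gamma}\right)^s\left(1-\frac{\gamma p}{2}\right)^m
\leq\left(\frac{4d}{\gamma}\right)^se^{-\gamma\mu m/4}\leq e^{-L},
\end{align*}
by the binomial theorem and the choice of $m$.
\end{proof}

\section{Challenge: the optimal number of examples}
In Theorem~\ref{fullthm}, the accuracy of the rule costs only $1/\gamma$, up to
a logarithm. The square comes from the guarantee on the probability of the
condition. For that guarantee, \cite{juba17} applies a Chernoff bound with
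relative deviation $\gamma/2$ to only $O(\frac{1}{\mu\gamma}\log\frac1\delta)$
examples, which is too few. No other argument or algorithm avoids the square.

\begin{theorem}\label{lowerbound}
Let $n=2$, $d=s=k=1$, $\epsilon=1/2$, $\mu,\gamma\in(0,1/2]$ and
$\delta\in(0,1/4)$. Suppose that a possibly randomized algorithm uses $m$
examples and achieves (\ref{goal}) with probability at least $1-\delta$ whenever
(\ref{promise}) holds. Then
\[
m\geq\frac{1}{16\mu\gamma^2}\ln\frac{1}{4\delta}.
\]
\end{theorem}
\begin{proof}
Consider the three examples
\[
e_0=((0,0),0,1),\qquad e_1=((1,0),1,1),\qquad e_2=((0,1),1,-1).
\]
No rule fits $e_0$, and no rule fits both $e_1$ and $e_2$. For $i=1,2$, let
$D_i$ give mass $\mu$ to $e_i$, mass $(1-2\gamma)\mu$ to $e_{3-i}$, and the
remaining mass to $e_0$. Then $D_i$ satisfies (\ref{promise}) with $c^*=x_i$ and
$a^*=(-1)^{i+1}$. A rule that achieves (\ref{goal}) fits mass at least
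$(1-\gamma)^2\mu>(1-2\gamma)\mu$, so under $D_i$ it must fit $e_i$.

Let $P=D_1^m$ and $Q=D_2^m$, and let $\phi(\omega)$ be the probability that the
rule returned on the sample $\omega$ fits $e_1$. Then $\bbE_Q[\phi]\leq\delta$
and $\bbE_P[1-\phi]\leq\delta$. By the Cauchy--Schwarz inequality,
\[
\sum_\omega\sqrt{PQ}
=\sum_\omega\sqrt{P\phi\cdot Q\phi}+\sum_\omega\sqrt{P(1-\phi)\cdot Q(1-\phi)}
\leq2\sqrt\delta.
\]
On the other hand, the sum on the left factors over the $m$ examples. Since
$\sqrt{1-2\gamma}\geq1-2\gamma$ and $4\mu\gamma^2\leq1/2$,
\[
\sum_\omega\sqrt{PQ}=\left(1-\mu\left(1-\sqrt{1-2\gamma}\right)^2\right)^m
\geq(1-4\mu\gamma^2)^m\geq e^{-8\mu\gamma^2m}.
\]
Comparing the two bounds gives the claim.
\end{proof}

So for fixed dimensions, the dependence of (\ref{samples}) on $\mu$, $\gamma$
and $\delta$ is optimal up to a constant factor. We do not claim that it is
optimal when the dimensions also grow. In particular, Theorem~\ref{lowerbound}
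does not force the factor $1/\gamma^2$ to multiply $n^k$, and we leave the exact
joint dependence undetermined.

\end{document}
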